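# Sketched Coherence: The Law of the Leverage Scores Computed by SketchyCoreSVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the row norms of a basis computed from a Gaussian sketch measure. For every matrix, they are distributed as ridge leverage scores with an explicit random parameter, up to a shift of one in the sketch size, and this shift cannot be reduced. We deduce two-sided bounds on the coherence of the bases in SketchyCoreSVD. Incoherence of the leading singular vectors does not control these bases, but the same sketches yield other bases that do inherit it.

## 1 Introduction

Randomized low-rank approximation begins by orthonormalizing a sketch of the data matrix [2, 3]. The resulting basis $Q$ is usually judged by its approximation error. If a later step samples rows uniformly, the row norms of $Q$ matter as well.

SketchyCoreSVD, due to Bajaj, Wang and Wang [1], has such a step. Its guarantee therefore involves the coherences $\mu',\nu'$ of the computed bases, in addition to the coherences $\mu,\nu$ of the leading singular vectors. On four datasets the ratios $\mu'/\mu$ and $\nu'/\nu$ lie between 0.48 and 1.75, and [1] leaves open whether such a comparison can be proved.

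We ask a more basic question: *which property of the data do the row norms of $Q$ measure?* The closest results do not answer it (see Appendix A). Those of [4, 5] approximate the mean of $QQ^*$ when the stable rank exceeds the sketch size, which excludes rapidly decaying spectra. Those of [6] treat a truncated basis and need a spectral gap. Our contributions are as follows.

- We bound the law of $\|Q^*x\|_2^2$ from both sides, for every matrix, direction $x$ and sketch size (Theorem 1).
- We identify $\mu'$ with a ridge coherence of the data, up to a term caused by subsampling (Theorem 2).
- We show that $\mu'=O(\mu)$ is false in general, and that the error of SketchyCoreSVD can then be arbitrarily large (Section 3.1).
- We use Theorem 1 to construct bases of prescribed coherence. This gives a guarantee that depends only on $\mu$ and $\nu$ (Theorems 3 and 4).

## 2 Algorithm

### 2.1 SketchyCoreSVD and Its Bases

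Matrices are real, and a Gaussian matrix has independent standard normal entries. For $A\in\mathbb R^{M\times N}$, let $[[A]]_r=U_1\Sigma_1V_1^*$ be a best rank $r$ approximation, and let $\Sigma_2$ hold the remaining singular values. The *coherence* of $W\in\mathbb R^{M\times l}$ with orthonormal columns is
$$\frac Ml\max_i\|W^{(i,:)}\|_2^2\in[1,M/l].$$
We call $[[A]]_r$ $(\mu,\nu)$-incoherent if $U_1$ and $V_1$ have coherences at most $\mu$ and $\nu$. The method of [1] has three steps, with all random choices independent.

1. **Sketches.** Draw uniform sets $\Delta,\Delta'$ of $m=pM$ and $m'=qM$ rows, and $\Theta,\Theta'$ of $n=pN$ and $n'=qN$ columns. Draw Gaussian $\Gamma,\Omega$ with $k$ rows and $\Phi,\Psi$ with $s$ rows, where $r\le k\le s\le\min\{m,n,m',n'\}$. Form
$$X=\Gamma A^{(\Delta,:)},\qquad Y=A^{(:,\Theta)}\Omega^*,\qquad Z=\Phi A^{(\Delta',\Theta')}\Psi^*.$$
2. **Bases.** Let $Q$ and $P$ be the orthonormal QR factors of $Y$ and $X^*$. Their coherences are $\mu'$ and $\nu'$.
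3. **Core.** Set $C=(\Phi Q^{(\Delta',:)})^\dagger Z((\Psi P^{(\Theta',:)})^\dagger)^*$ and $\hat A=QCP^*$. Return $[[\hat A]]_r$.

### 2.2 Theoretical Guarantees

We first study the Gaussian map alone, applied to a fixed matrix $B$ of rank $\rho$. The *ridge filter* of $B$ and its effective dimension are
$$K(z)=zBB^*(I+zBB^*)^{-1},\qquad d(z)=\operatorname{tr}K(z),\qquad z>0.$$
For $0<d<\rho$, let $z_d$ solve $d(z_d)=d$, and put
$$K_d=K(z_d),\qquad v_d=\operatorname{tr}K_d(I-K_d)\le\min\{d,\rho-d\}.$$
We set $K_d=K(0)=0$ for $d\le0$, and $K_d=K(\infty)=BB^\dagger$ for $d\ge\rho$.

**Definition 1.** For $0<\kappa<\rho$, the random variable $\zeta_\kappa>0$ has density proportional to
$$z^{\kappa/2-1}\det(I+zBB^*)^{-1/2}.$$
Also $\zeta_0=0$ and $\zeta_\rho=\infty$.

Write $\xi\le_{\rm st}\xi'$ if $\mathbb P\{\xi>u\}\le\mathbb P\{\xi'>u\}$ for all $u$.

**Theorem 1.** *Let $1\le k<\rho$, let $\Omega$ be Gaussian with $k$ rows, and let $Q$ be an orthonormal basis for the range of $B\Omega^*$. For every vector $x$,*
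$$x^*K(\zeta_{k-1})x\ \le_{\rm st}\ \|Q^*x\|_2^2\ \le_{\rm st}\ x^*K(\zeta_{k+1})x.\tag{1}$$
*Moreover, for $t>0$ and $w=1+2\sqrt{(v_k+1)t}+2t$, each of the two inequalities*
$$x^*K_{k-w}\,x\ \le\ \|Q^*x\|_2^2\ \le\ x^*K_{k+w}\,x\tag{2}$$
*fails with probability at most $e^{-t}$.*

*Remark.* There is no additive error in (2), so it remains informative for leverage scores of size $k/M$. Nothing is assumed about the spectrum, so the theorem also covers power iteration, with $B=(AA^*)^jA$. Taking $x=e_i$ and $t=\log(2M/\delta)$ controls all rows with probability $1-\delta$.

Both statements are sharp. The shifts in (1) cannot be reduced (Section 3.3). For (2), suppose $B^*x\ne0$ and define $D_x$ by $\|Q^*x\|_2^2=x^*K_{D_x}x$. Along any sequence of instances with $v_k\to\infty$,
$$(D_x-k)/\sqrt{2v_k}\ \longrightarrow\ N(0,1)\quad\text{in distribution.}\tag{3}$$

We now include the subsampling of columns.

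**Definition 2.** Take $B=A$ above and $0<d<\operatorname{rank}A$. The ridge leverage scores [7] are $\tau_i(d)=(K_d)_{ii}$. The *ridge coherence* and *joint ridge coherence* are
$$\mu_d=\frac Md\max_i\tau_i(d),\qquad \gamma_d=\frac{MN}{d}\max_{i,j}J_{ij}^2,\qquad\text{where } J=\sqrt{z_d}\,(I+z_dAA^*)^{-1}A.$$
Let $\nu_d$ be the ridge coherence of $A^*$.

The parameter $\gamma_d$ is a ridge analogue of the joint incoherence of Candès and Recht [8].

**Theorem 2.** *Let $0<\varepsilon\le1/3$, $0<\delta<1$ and $1\le d<\operatorname{rank}A$. Put*
$$t=\log\frac{4M}\delta,\qquad w=1+2\sqrt{(k+1)t}+2t,\qquad \eta=\frac{18\gamma_dt}{\varepsilon n}.$$
*Suppose $n\ge18\varepsilon^{-2}\nu_d\,d\,t$. Then each of the following holds for SketchyCoreSVD with probability at least $1-\delta$.*

*(i) If $(1-2\varepsilon)d\ge k+w$, then $\|Q^{(i,:)}\|_2^2\le(1+\varepsilon)\tau_i(d)+\eta d/M$ for all $i$. Hence*
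$$\mu'\le\tfrac dk\big((1+\varepsilon)\mu_d+\eta\big).$$

*(ii) If $(1+3\varepsilon)d\le k-w$, then $\|Q^{(i,:)}\|_2^2\ge(1-\varepsilon)\tau_i(d)-\eta d/M$ for all $i$. Hence*
$$\mu'\ge\tfrac dk\big((1-\varepsilon)\mu_d-\eta\big).$$

*Remark.* Transposition gives the same result for $P$. When $k\ge\varepsilon^{-2}t$, both parts allow $d=(1+O(\varepsilon))k$. The term $\gamma_d/n$ in (i) is necessary (Section 3.2).

The score $\tau_i(k)$ is a weighted sum over all left singular vectors, with total weight $k$. The first $r$ vectors carry weight at most $r$. With the choice $k=4r+1$ used in [1], over three quarters of the weight lies on vectors that $\mu$ does not describe.

Theorem 1 can also be used in reverse: we choose the ridge filter first and then sketch. For $\mu\ge1$, consider the semidefinite program
$$\min\ \operatorname{tr}\big((I-T)YY^*\big)\quad\text{subject to}\quad 0\preceq T\preceq I,\quad\operatorname{tr}T=r,\quad T_{ii}\le\mu r/M.\tag{4}$$

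**Theorem 3.** *Let $Y$ be any matrix with $M$ rows. Let $0<\varepsilon\le1$ and $0<\delta<1$, and let $h\ge100\varepsilon^{-2}\log(4M/\delta)$ be an integer with $r+2h\le M$. From a solution of (4), one Gaussian sketch produces $\tilde Q$ with $r+h+3$ orthonormal columns such that:*

*(i) $\mathbb E\|Y-\tilde Q\tilde Q^*Y\|_F^2\le\|Y-WW^*Y\|_F^2$ for every $W$ with $r$ orthonormal columns and coherence at most $\mu$;*

*(ii) $\tilde Q$ has coherence at most $(1+\varepsilon)\mu$ with probability at least $1-\delta$.*

**Theorem 4.** *Let $[[A]]_r$ be $(\mu,\nu)$-incoherent. Put $h=\lceil100\log(400\max\{M,N\})\rceil$ and $\ell=r+h+3$, and assume $r+2h\le\min\{M,N\}$. Replace Step 2 by Theorem 3, applied to $(Y,\mu)$ and $(X^*,\nu)$. There is an absolute constant $c$ such that, if*
$$k\ge cr,\quad \frac m\mu,\frac n\nu\ge cr\log 2r,\qquad s\ge c\ell,\quad \frac{m'}\mu,\frac{n'}\nu\ge c\ell\log2\ell,$$
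*then with probability at least $0.85$,*
$$\mu'\le2\mu,\qquad\nu'\le2\nu,\qquad\|A-[[\hat A]]_r\|_F\le c\|\Sigma_2\|_F.$$

*Remark.* The sketches are unchanged, and all sample sizes are fixed in advance. The error factor is constant, whereas that of [1, Theorem 2] grows like $p^{-1/2}q^{-1}$. Solving (4) costs far more than a QR factorization, so we do not propose this as a faster method. All our results are proved for Gaussian maps only.

## 3 Examples

### 3.1 One Outlying Row and Column

This example uses the familiar instability of inverting a nearly singular sampled block; compare [17].

**Proposition 1.** *Let $r<k<\min\{M,N\}$, $M,N\ge4$ and $0<\omega<1$. There is a matrix $A$ such that $[[A]]_r$ is $(3,3)$-incoherent, $\|\Sigma_2\|_F^2=2+(k-r)\omega^2$, and with probability at least $1-2p-2q$, SketchyCoreSVD gives*
$$\mu'\ge\frac{M}{k(1+\omega^2)},\qquad\nu'\ge\frac N{k(1+\omega^2)},\qquad\|A-[[\hat A]]_r\|_F\ge\frac1\omega-2.$$

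*Proof.* Choose $U_0\in\mathbb R^{(M-1)\times k}$ and $V_0\in\mathbb R^{(N-1)\times k}$ with orthonormal columns, squared entries at most $3/M$ and $3/N$, and all $k\times k$ minors nonzero. Generic small perturbations of discrete cosine bases have these properties. Let $u,v$ be their last columns, and let $D=\operatorname{diag}(2I_r,\omega I_{k-r})$. Define
$$A=\begin{bmatrix}0&v^*\\u&U_0DV_0^*\end{bmatrix},\qquad A'=A+\omega^{-1}e_1e_1^*=\begin{bmatrix}\omega^{-1}e_k^*\\U_0\end{bmatrix}D\begin{bmatrix}\omega^{-1}e_k^*\\V_0\end{bmatrix}^*.$$
The first $r$ columns of $U_0,V_0$, padded with a zero, are singular vectors of $A$ with singular value 2. The other singular values are at most $1+\omega$. This gives the claims about $[[A]]_r$ and $\Sigma_2$.

With probability at least $1-2p-2q$, none of the four samples contains index 1. Then $A$ and $A'$ have the same sketches. By the condition on minors, almost surely $Q$ and $P$ span the column and row spaces of the rank $k$ matrix $A'$, and both matrices inverted in Step 3 have full column rank. Thus $\hat A=A'$.

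The range of $Q$ contains $(\omega^{-1},u)$, so $\|Q^{(1,:)}\|_2^2\ge1/(1+\omega^2)$. The same holds for $P$. Finally, $\|[[A']]_r\|_2\ge1/\omega$ and $\|A\|_2=2$. ∎

So the dependence on $\mu',\nu'$ in [1, Theorem 2] cannot be removed by a better analysis.

### 3.2 Coherence Created by Subsampling

Let $A$ be block diagonal with $g$ blocks, each equal to the $b\times b$ matrix with entries $1/b$. Then $K_d=(d/g)A$, so $\mu_d=\nu_d=1$ for all $d$, while $\gamma_d=g-d$.

The sketch $Y$ is supported on at most $nb$ rows. Whenever it has rank $k$, it follows that
$$\mu'\ge g/n>\gamma_d/n.$$
For fixed $n$ and $\varepsilon$-independent $k$, this rank condition holds with probability tending to one as $g$ grows. The identity matrix, with $b=1$, always gives $\mu'\ge1/p$.

### 3.3 A Spiked Spectrum

Take $BB^*=\operatorname{diag}(b,1,\dots,1)$ of order $\rho$, $x=e_1$ and $k\ge2$. By Lemma 1 below, $\|Q^*x\|_2^2$ has the law of $x^*K(\xi)x$, where $\xi=\chi_k^2/\chi_{\rho-k}^2$ with independent numerator and denominator. Let $0\le c<1$.

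As $b\to\infty$, $\zeta_{k+c}$ tends in law to $\chi^2_{k+c-1}/\chi^2_{\rho-k-c}$. Multiplying by $\rho$ and letting $\rho\to\infty$ shows that $\xi\le_{\rm st}\zeta_{k+c}$ cannot always hold.

As $b\to0$ with $\rho=k+2$, $\zeta_{k-c}$ tends in law to $\chi^2_{k-c}/\chi^2_{1+c}$. Dividing by $k$ and letting $k\to\infty$ shows that $\zeta_{k-c}\le_{\rm st}\xi$ cannot always hold.

## A Earlier Results on Sketched Bases

**[4, 5]** approximate $\mathbb E(I-QQ^*)$ and $\mathbb E\,QQ^*$, respectively, by ridge expressions, when the stable rank exceeds a multiple of $k$. They allow sub-Gaussian maps. Without the stable rank assumption, [5] bounds the smallest eigenvalue of $\mathbb E\,QQ^*$ for Gaussian maps. The idea that a sketch acts as a ridge filter comes from this line of work.

**[9, 10]** describe minimum norm interpolation through ridge regression, using high-dimensional approximations under assumptions on the spectrum. The comparison (1) has no such assumption and no remainder term.

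**[6]** bounds the leverage scores of the basis truncated to rank $r$, with an additive error depending on a singular value gap. It notes that the argument does not extend to the oversampled basis $Q$. **[11]** studies how well $Q$ captures a dominant singular subspace.

**[12, 13]** study the quadratic form in Lemma 2 below, and [13] gives its distribution in closed form for complex Gaussians. The event in Lemma 1 says that a random subspace meets a convex cone, so the methods of **[14]** can also locate its threshold. Our proof compares densities to obtain (1).

**[15]** rounds a relaxation like (4) at fixed dimension, with an $O(\sqrt{\log M})$ loss for $M$ distance constraints. **[16]** adds noise before orthonormalizing to control coherence, an idea we borrow in Appendix D.

## B Proof of Theorem 1

Let $\beta_1\ge\dots\ge\beta_\rho>0$ be the nonzero eigenvalues of $BB^*$, and put $\Lambda=\operatorname{diag}(\beta_j)$. All quantities depend only on the component of $x$ in the range of $B$, and are homogeneous in it. By rotation invariance we may assume that $x\in\mathbb R^\rho$ is a unit vector and that $Q$ spans the range of $\Lambda^{1/2}G$, with $G\in\mathbb R^{\rho\times k}$ Gaussian. Then $z\mapsto x^*K(z)x$ is an increasing bijection from $(0,\infty)$ to $(0,1)$.

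We use three lemmas. For positive $\alpha_1,\dots,\alpha_{\rho-1}$, define
$$D=\operatorname{diag}(\alpha_j),\qquad W=G_1^*DG_1,\qquad\xi_\alpha=g^*W^{-1}g,$$
where $G_1\in\mathbb R^{(\rho-1)\times k}$ and $g\in\mathbb R^k$ are independent and Gaussian. Since $k\le\rho-1$, $W$ is almost surely invertible.

**Lemma 1.** *For each $z>0$ there are $\alpha_j\in[\beta_{j+1},\beta_j]$ such that*
$$\mathbb P\{\|Q^*x\|_2^2>x^*K(z)x\}=\mathbb P\{\xi_\alpha>z\}.$$

*Proof.* Put $\tau=x^*K(z)x$ and $H=\Lambda-\tau^{-1}\Lambda^{1/2}xx^*\Lambda^{1/2}$. Since
$$\|Q^*x\|_2^2=\max_{y\ne0}\frac{(x^*\Lambda^{1/2}Gy)^2}{\|\Lambda^{1/2}Gy\|_2^2},$$
the event on the left occurs exactly when $G^*HG$ has a negative eigenvalue.

The vector $y_0=(\Lambda+z^{-1}I)^{-1}\Lambda^{1/2}x$ satisfies $x^*\Lambda^{1/2}y_0=\tau$. Therefore $Hy_0=\Lambda y_0-\Lambda^{1/2}x=-z^{-1}y_0$. By interlacing for a rank-one perturbation, the other eigenvalues of $H$ are numbers $\alpha_j\in[\beta_{j+1},\beta_j]$.

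By rotation invariance, $G^*HG$ has the law of $W-z^{-1}gg^*$. This matrix has a negative eigenvalue exactly when $g^*W^{-1}g>z$. ∎

**Lemma 2.** *The density of $\xi_\alpha$ has the form*
$$f(u)=u^{k/2-1}\det(I+uD)^{-1/2}\,\psi(u),$$
*where $\psi$ is positive and nonincreasing, and $\sqrt u\,\psi(u)$ is nondecreasing.*

*Proof.* The vector $y=W^{-1/2}g$ has $\|y\|_2^2=\xi_\alpha$, and its density is
$$(2\pi)^{-k/2}\,\mathbb E\big[\det(W)^{1/2}e^{-y^*Wy/2}\big].$$
The law of $W$ is invariant under orthogonal conjugation, so we may replace $y^*Wy$ by $\|y\|_2^2W_{11}$. In polar coordinates,
$$f(u)\propto u^{k/2-1}\,\mathbb E\big[\det(W)^{1/2}e^{-uW_{11}/2}\big].$$

Now $W$ is the Gram matrix of independent vectors $y_1,\dots,y_k\sim N(0,D)$. Thus $W_{11}=\|y_1\|_2^2$ and $\det(W)^{1/2}=\|y_1\wedge\dots\wedge y_k\|$. The function
$$\phi(a)=\mathbb E\|a\wedge y_2\wedge\dots\wedge y_k\|$$
is convex and positively homogeneous. Absorbing the exponential into the density of $y_1$ gives
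$$\mathbb E\big[\phi(y_1)e^{-u\|y_1\|_2^2/2}\big]=\det(I+uD)^{-1/2}\,\mathbb E\,\phi(a_u),\qquad a_u\sim N\big(0,(D^{-1}+uI)^{-1}\big).$$
So $\psi(u)\propto\mathbb E\,\phi(a_u)$.

By Jensen's inequality, the mean of a convex function of a centered Gaussian vector is monotone in its covariance. The covariance of $a_u$ decreases with $u$, while that of $\sqrt u\,a_u$ increases. Both claims follow. ∎

**Lemma 3.** *The function $d\mapsto v_d$ is 1-Lipschitz. If $0<\kappa<\rho$, $V\ge v_\kappa$ and $a=2\sqrt{Vt}+2t$, then each of the events $d(\zeta_\kappa)\ge\kappa+a$ and $d(\zeta_\kappa)\le\kappa-a$ has probability at most $e^{-t}$.*

Its proof is in Section B.1. We now prove the theorem.

**Proof of (1).** Fix $z$ and take $\alpha$ from Lemma 1. Put $R(u)=\det(I+u\Lambda)/\det(I+uD)$. The two ways of pairing eigenvalues give
$$R(u)=(1+u\beta_\rho)\prod_{j<\rho}\frac{1+u\beta_j}{1+u\alpha_j},\qquad \frac{R(u)}u=(u^{-1}+\beta_1)\prod_{j<\rho}\frac{1+u\beta_{j+1}}{1+u\alpha_j}.$$
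By interlacing, the first expression is nondecreasing and the second is nonincreasing. Let $f_\kappa$ be the density of $\zeta_\kappa$. By Lemma 2,
$$\frac f{f_{k-1}}\propto\sqrt u\,\psi(u)\sqrt{R(u)}\ \text{ is nondecreasing},\qquad \frac f{f_{k+1}}\propto\psi(u)\sqrt{\frac{R(u)}u}\ \text{ is nonincreasing}.$$
A monotone ratio of densities implies stochastic order. Hence $\zeta_{k-1}\le_{\rm st}\xi_\alpha\le_{\rm st}\zeta_{k+1}$; the comparisons with $\zeta_0$ and $\zeta_\rho$ are trivial. Therefore
$$\mathbb P\{\zeta_{k-1}>z\}\le\mathbb P\{\|Q^*x\|_2^2>x^*K(z)x\}\le\mathbb P\{\zeta_{k+1}>z\}.$$
The outer terms do not involve $\alpha$. Since $z$ was arbitrary, (1) follows.

**Proof of (2).** Apply Lemma 3 with $\kappa=k\pm1$ and $V=v_k+1$, and use (1). If $k-w\le0$ or $k+w\ge\rho$, the corresponding inequality always holds. ∎

### B.1 Proof of Lemma 3 and of (3)

The variable $\log\zeta_\kappa$ has density proportional to $e^{-\varphi}$, where
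$$\varphi(y)=\tfrac12\log\det(I+e^y\Lambda)-\tfrac12\kappa y,\qquad\varphi'(y)=\tfrac12\big(d(e^y)-\kappa\big).\tag{5}$$
Let $\lambda_j$ be the eigenvalues of $K(e^y)$. The derivative of $d(e^y)$ in $y$ is $v=\sum_j\lambda_j(1-\lambda_j)$. The derivative of $v$ is $\sum_j\lambda_j(1-\lambda_j)(1-2\lambda_j)$, which is at most $v$ in absolute value. So $v_d$ is 1-Lipschitz in $d$, and $\varphi$ is convex with minimum at $y_0=\log z_\kappa$.

For $y\ge y_0$ and $b\ge0$, convexity gives $\varphi(y+b)\ge\varphi(y_0+b)+\varphi(y)-\varphi(y_0)$. Integrating over $b$ yields
$$\mathbb P\{\log\zeta_\kappa\ge y\}\le e^{-(\varphi(y)-\varphi(y_0))}.$$
The lower tail is bounded in the same way. If $d(e^y)=\kappa\pm a$, a change of variables gives
$$\varphi(y)-\varphi(y_0)=\int_0^a\frac{b\,db}{2v_{\kappa\pm b}}\ge\int_0^a\frac{b\,db}{2(V+b)}=\frac{a-V\log(1+a/V)}2.$$
With $\theta=\sqrt{t/V}$, we have $1+a/V=1+2\theta+2\theta^2\le e^{2\theta}$. So the right side is at least $t$. If $\kappa\pm a\notin(0,\rho)$, the event is empty. This proves Lemma 3.

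For (3), note that (1) gives $d(\zeta_{k-1})\le_{\rm st}D_x\le_{\rm st}d(\zeta_{k+1})$. The density of $d(\zeta_\kappa)$ at $u$ is proportional to
$$v_u^{-1}\exp\Big(-\int_\kappa^u\frac{b-\kappa}{2v_b}\,db\Big).$$
If $v_k\to\infty$, then $v_u/v_k\to1$ uniformly on $|u-k|\le L\sqrt{v_k}$, for each fixed $L$. Lemma 3 gives tightness on this scale. Both bounding variables, centered at $k$ and divided by $\sqrt{2v_k}$, therefore converge to $N(0,1)$. ∎

## C Proof of Theorem 2

We use the following form of the matrix Chernoff inequality.

**Lemma 4** ([18, Theorem 2.2]). *Let $X_1,\dots,X_N$ be positive semidefinite matrices of order $l$, with $\sum_jX_j=I$ and $\|X_j\|_2\le L/N$. For a uniform subset $\Theta$ of size $n=pN$ and $0<\varepsilon<1$,*
$$\mathbb P\Big\{\Big\|p^{-1}\sum_{j\in\Theta}X_j-I\Big\|_2>\varepsilon\Big\}\le2l\,e^{-\varepsilon^2n/(3L)}.$$

Put $z=z_d$, $\tau_i=\tau_i(d)$, $a_j=A^{(:,j)}$ and $R=(I+zAA^*)^{-1}$. The numbers $\tau'_j=za_j^*Ra_j$ are the ridge scores of $A^*$. They sum to $d$ and are at most $\nu_dd/N$. Hats denote the corresponding quantities, at the same $z$, for $B=p^{-1/2}A^{(:,\Theta)}$.

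**Bound for $\hat\tau_i$.** Let $\theta=\eta d/(\varepsilon M)$. For a fixed row $i$, define quadratic forms in $(y,b)\in\mathbb R^M\times\mathbb R$ by
$$F_0=\|be_i-y\|_2^2+\theta b^2,\qquad F=F_0+\sum_jz(a_j^*y)^2,\qquad\hat F=F_0+p^{-1}\sum_{j\in\Theta}z(a_j^*y)^2.$$
Completing the square gives
$$F=(y-bRe_i)^*R^{-1}(y-bRe_i)+(\tau_i+\theta)b^2,\tag{6}$$
and the same identity holds with hats.

Since $\sqrt z\,a_j^*y=\sqrt z\,a_j^*(y-bRe_i)+J_{ij}b$, the Cauchy–Schwarz inequality gives
$$z(a_j^*y)^2\le\Big(\tau_j'+\frac{J_{ij}^2}{\theta}\Big)F\le\frac1N\Big(\nu_dd+\frac{\varepsilon^2n}{18t}\Big)F.$$
Apply Lemma 4 to the forms $F_0/N+z(a_j^*y)^2$, in coordinates where $F$ is the identity. We may take
$$L=1+\nu_dd+\frac{\varepsilon^2n}{18t}\le\frac{\varepsilon^2n}{6t}.$$
Thus $(1-\varepsilon)F\le\hat F\le(1+\varepsilon)F$, except with probability $2(M+1)e^{-2t}$. Minimizing over $y$ with $b=1$, and separately setting $b=0$, gives
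$$|\hat\tau_i-\tau_i|\le\varepsilon\tau_i+\frac{\eta d}M,\qquad \frac R{1+\varepsilon}\preceq\hat R\preceq\frac R{1-\varepsilon}.\tag{7}$$

**Bound for $\hat d$.** Lemma 4 with $l=1$ gives $|p^{-1}\sum_{j\in\Theta}\tau'_j-d|\le\varepsilon d$, except with probability $2e^{-2t}$. Since $\hat d=p^{-1}\sum_{j\in\Theta}za_j^*\hat Ra_j$, (7) implies
$$(1-2\varepsilon)d\le\frac{1-\varepsilon}{1+\varepsilon}\,d\le\hat d\le\frac{1+\varepsilon}{1-\varepsilon}\,d\le(1+3\varepsilon)d.$$
These bounds hold for all rows at once, except with probability $(2M(M+1)+2)e^{-2t}\le\delta/2$.

**The Gaussian map.** Condition on such a set $\Theta$. The sketch $Y$ has the same range as $B\Omega^*$.

In case (i), $\hat d\ge k+w$. Hence $\operatorname{rank}B>k$ and $\hat K_{k+w}\preceq\hat K(z)$. Theorem 1, with $v_k\le k$, gives $\|Q^{(i,:)}\|_2^2\le\hat\tau_i$ for all $i$, except with probability $Me^{-t}=\delta/4$.

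In case (ii), $\hat d\le k-w$. If $\operatorname{rank}B>k$, Theorem 1 gives $\|Q^{(i,:)}\|_2^2\ge\hat\tau_i$ for all $i$ with the same probability. Otherwise $QQ^*\succeq BB^\dagger\succeq\hat K(z)$ almost surely.

Combining these statements with (7) finishes the proof. ∎

## D Proof of Theorem 3

**Lemma 5.** *In Theorem 1, if $k>3$, then $\mathbb E\,QQ^*\succeq K_{k-3}$.*

*Proof.* Integrating $\varphi'e^{-\varphi}$ in (5) gives $\mathbb E\,d(\zeta_\kappa)=\kappa$. Since $d(z)$ is concave and increasing, $\mathbb E\zeta_{k-3}\ge z_{k-3}$. Definition 1 gives $\mathbb E\zeta_{k-1}^{-1}=1/\mathbb E\zeta_{k-3}$. Finally, $x^*K(z)x$ is convex in $1/z$. By (1) and Jensen's inequality,
$$\mathbb E\|Q^*x\|_2^2\ge\mathbb E\,x^*K(\zeta_{k-1})x\ge x^*K(\mathbb E\zeta_{k-3})x\ge x^*K_{k-3}x.\qquad∎$$

**Construction.** Let $T$ solve (4), and set $t=\log(4M/\delta)>1$. Define
$$a=\frac h{M-r}\le\frac12,\qquad S=(1-a)T+aI.$$
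Then $T\preceq S\preceq I$, $\operatorname{tr}S=r+h$ and $S_{ii}\le\mu(r+h)/M$. Since $S\succeq aI$,
$$v:=\operatorname{tr}S(I-S)\ge a(M-r-h)=(1-a)h\ge50\varepsilon^{-2}t.$$

Let $\Pi$ project onto the eigenspace of $S$ for eigenvalue 1. Its rank $r_0$ is at most $r$. Put
$$S_0=S-\Pi,\qquad B=\big(S_0(I-S_0)^{-1}\big)^{1/2}.$$
The matrix $B$ has rank $M-r_0$. Its ridge filter at $z=1$ is $S_0$, which has integer trace $d_0=r+h-r_0$.

Let $Q_0$ be an orthonormal basis for a Gaussian sketch of $B$ of size $k_0=d_0+3<M-r_0$. Append a basis for the range of $\Pi$ to obtain $\tilde Q$.

**Bound for the error.** Lemma 5 gives $\mathbb E\,\tilde Q\tilde Q^*\succeq\Pi+S_0\succeq T$. So the expected squared error is at most the value of (4). Every competitor $WW^*$ is feasible for (4), which proves (i).

**Bound for the coherence.** We have $K(1+\varepsilon)=(1+\varepsilon)S_0(I+\varepsilon S_0)^{-1}$. Hence
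$$K(1+\varepsilon)\preceq(1+\varepsilon)S_0,\qquad d(1+\varepsilon)-d_0\ge\frac{\varepsilon v}{1+\varepsilon}\ge\frac{\varepsilon v}2.$$
By Lemma 3, $v_{k_0}\le v+3$. Since $v\ge50$ and $t\le\varepsilon^2v/50$, the window $w$ of Theorem 1 satisfies
$$k_0+w-d_0\le4+2t+2\sqrt{(v+4)t}\le0.12\,\varepsilon v+0.3\,\varepsilon v<\frac{\varepsilon v}2.$$
Thus $K_{k_0+w}\preceq(1+\varepsilon)S_0$. By (2), except with probability $Me^{-t}\le\delta$, every row satisfies
$$\|\tilde Q^{(i,:)}\|_2^2\le(1+\varepsilon)S_{ii}\le(1+\varepsilon)\mu(r+h)/M.$$
This proves (ii). ∎

## E Proof of Theorem 4

**Lemma 6.** *Let $W\in\mathbb R^{N\times l}$ have orthonormal columns and coherence at most $\nu$. If $n\ge c\nu l\log2l$ and $k\ge cl$ for a large absolute constant $c$, then with probability at least $0.99$,*
$$\sigma_l^2(\Omega W^{(\Theta,:)})\ge pk/8.$$

*Proof.* Lemma 4 with $\varepsilon=1/2$ gives $\sigma_l^2(W^{(\Theta,:)})\ge p/2$ with probability at least $0.995$. On the range of this matrix, $\Omega$ acts as a $k\times l$ Gaussian matrix. Its least singular value is at least $\sqrt k-\sqrt l-u$, except with probability $e^{-u^2/2}$ [19, Theorem II.13]. Take $u=\sqrt k/4$. ∎

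Apply Theorem 3 with $\varepsilon=1$ and $\delta=0.01$, and call the two bases $Q$ and $P$. Each coherence bound fails with probability at most $0.01$.

**Bound for the bases.** Write $Y=U_1\Sigma_1\Omega_1+H$, where
$$\Omega_1=(\Omega V_1^{(\Theta,:)})^*,\qquad H=(A-[[A]]_r)^{(:,\Theta)}\Omega^*.$$
Then $(I-U_1U_1^*)Y=H$. Theorem 3(i) with $W=U_1$ gives
$$\mathbb E\|(I-QQ^*)Y\|_F^2\le\mathbb E\|H\|_F^2=pk\|\Sigma_2\|_F^2.$$
By Markov's inequality and Lemma 6, except with probability $0.03$,
$$\|(I-QQ^*)U_1\Sigma_1\|_F=\|(I-QQ^*)(Y-H)\Omega_1^\dagger\|_F\le20\sqrt8\,\|\Sigma_2\|_F.$$
The same argument applies to $P$. Hence the residual $E=A-QQ^*APP^*$ satisfies
$$\|E\|_F\le\|A-QQ^*A\|_F+\|A-APP^*\|_F=O(\|\Sigma_2\|_F).$$

**Bound for the core.** Condition on $Q$ and $P$. By Lemma 6, except with probability $0.02$, both $\Phi Q^{(\Delta',:)}$ and $\Psi P^{(\Theta',:)}$ have full column rank, and their pseudoinverses have squared norm at most $8/(qs)$. Then
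$$C-Q^*AP=(\Phi Q^{(\Delta',:)})^\dagger\,\big(\Phi E^{(\Delta',\Theta')}\Psi^*\big)\,((\Psi P^{(\Theta',:)})^\dagger)^*.$$
The middle factor has expected squared Frobenius norm $q^2s^2\|E\|_F^2$. So, except with a further probability $0.01$, we have $\|C-Q^*AP\|_F\le80\|E\|_F$, and therefore $\|A-\hat A\|_F\le81\|E\|_F$.

As in [1], the optimality of $[[\hat A]]_r$ and the triangle inequality give
$$\|A-[[\hat A]]_r\|_F\le2\|A-\hat A\|_F+\|\Sigma_2\|_F.$$
The failure probabilities sum to $0.11$, which proves the theorem. ∎
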